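# The capacity needed to reach the optimum of empirical GAN training: a sharp exponent for smooth generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator minimizes the empirical GAN objective exactly when it maps the $n$ latent samples onto the $n$ training samples, in any order. We determine how large its Hölder norm has to be. We assume that the latent variable is uniform on $[0,1]^l$, and that the data are a nondegenerate $C^\beta$ image of the uniform distribution on a $k$-dimensional torus, with $l>k\ge2$ and $\beta>1$. The smallest $C^\beta$ norm of an empirical optimum is then bounded if $\beta<l/k$, and equals $n^{\beta/l-1/k+o(1)}$ otherwise. These orders are attained by generators that also have exactly the data distribution. It follows that all empirical optima of nearly minimal norm recover that distribution. For $l/k\le\beta\le l/2$ their worst-case Wasserstein error is $n^{-1/k+o(1)}$, with an exponent that does not depend on the latent dimension.

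## 1 INTRODUCTION

The original analysis of Generative Adversarial Networks (GANs) shows that an optimal generator has the distribution of the data [2]. That analysis concerns an objective built from the unknown distribution. Sinn and Rawat [1] and Arora et al. [3] stressed that an objective built from samples behaves differently.

Theorem 2.4 in [1] makes the difference precise. Given latent samples $Z_1,\dots,Z_n$ and training samples $X_1,\dots,X_n$, optimality forces the generator to map the first sample onto the second, and imposes nothing elsewhere. Sinn and Rawat suggest that limited capacity could mitigate this in practice. This raises two questions. How much capacity is needed to reach the empirical optimum? Does an optimum that uses no more than this recover the data distribution?

**Our contributions.** We answer both questions with capacity measured by the Hölder norm of any order $\beta>1$. The data are a nondegenerate $C^\beta$ image of a $k$-dimensional torus, and the latent dimension satisfies $l>k\ge2$.

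- First, we find the exponent of the smallest norm of an empirical optimum. The norm is bounded for $\beta<l/k$ and is $n^{\beta/l-1/k+o(1)}$ otherwise.
- Second, we show that at this cost a single generator can be exactly optimal for both the empirical and the theoretical objective.
- Finally, we prove that every empirical optimum whose norm is within a factor two of the minimum recovers the data distribution at a polynomial rate. The worst-case exponent is sharp for $\beta\le l/2$.

The lower bound on the norm is a counting argument. The main work is to show that no other obstacle changes the exponent. A random latent sample contains tight groups of points, some of them close to lines or other algebraic sets, and a smooth generator cannot move the members of such a group independently. Every group must nevertheless land exactly on training samples.

**Related work.** The closest work on GANs is by Nagarajan et al. [4], who consider generators that output training samples on finitely many latent vectors and ask what happens on unseen ones. Stéphanovitch et al. [5] describe optimal Lipschitz generators for a one-dimensional latent distribution that is not sampled. Smooth pushforward models for the data are used in [6, 7]. Bubeck and Sellke [8] bound the Lipschitz constant needed to fit prescribed labels. Here the assignment of outputs to inputs is free.

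Bijections between random point sets have been studied in the Lipschitz category. Dymond [9] maps random lattice subsets onto a grid, and Benjamini et al. [10] study the distortion between two samples on the line. Arias-Castro et al. [11] use metric entropy to count the random points that a smooth curve can visit. We are not aware of earlier results on the smallest $C^\beta$ norm, $\beta>1$, of an exact matching.

Our proof borrows several ideas. The hierarchical isolation of defects follows multiscale arguments such as [12, 13]. Lemma A.4 is a form of local nondeterminism [14]. Lemma A.5 uses the planted second moment method, as in [15]. The dependence on the intrinsic dimension in Theorem 2.4 uses an observation from [16].

**Outline of this paper.** Section 2 states and discusses the results. Section 3 lists open questions. All proofs are in the Appendix.

## 2 THEORETICAL ANALYSIS

### 2.1 Preliminaries

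Let $\mathbb T^k=(\mathbb R/\mathbb Z)^k$. For $\beta\ge1$ and $s=\lceil\beta\rceil-1$, put

$$[\varphi]_\beta=\max_{|\alpha|=s}\sup_{x\ne y}\frac{|D^\alpha\varphi(x)-D^\alpha\varphi(y)|}{|x-y|^{\beta-s}},\qquad \|\varphi\|_\beta=\max_{|\alpha|\le s}\|D^\alpha\varphi\|_\infty+[\varphi]_\beta .$$

For vector-valued maps we take the maximum over coordinates. We use the following assumptions:

- **(A1)** $l>k\ge2$ and $\beta>1$.
- **(A2)** The latent variable $Z$ is uniform on $[0,1]^l$.
- **(A3)** $X=G(U)$, where $U$ is uniform on $\mathbb T^k$, the map $G:\mathbb T^k\to\mathbb R^N$ has $\|G\|_\beta<\infty$, and $DG$ has rank $k$ at some point.

The samples $Z_1,\dots,Z_n$ and $X_1,\dots,X_n$ are iid and independent of each other. "With high probability" means with probability tending to one. Constants $c,C>0$ may depend on all fixed parameters, but not on $n$.

For a generator $g:[0,1]^l\to\mathbb R^N$ and a discriminator $d$, the empirical objective of [1] is

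$$V_n(d,g)=\frac1n\sum_{i=1}^n\log d(X_i)+\frac1n\sum_{i=1}^n\log\bigl(1-d(g(Z_i))\bigr).$$

Its maximum over $d$ equals $-\log4$ plus twice the Jensen-Shannon Divergence between the two empirical distributions. Hence $g$ minimizes this maximum if and only if $g(Z_1),\dots,g(Z_n)$ is a permutation of $X_1,\dots,X_n$. We call such a $g$ an **empirical optimum**, and define

$$M_n=\inf\{\|g\|_\beta:\ g\text{ is an empirical optimum}\}.$$

We call $g$ a **theoretical optimum** if, for a fresh latent variable $Z$, the distribution $P_g$ of $g(Z)$ equals the distribution $P$ of $X$.

### 2.2 Empirical Optima – Necessary Capacity

**Theorem 2.1.** *Suppose (A1)–(A3) hold. With high probability,*

$$M_n\ge c\max\{1,\ n^{\beta/l-1/k}\},$$

*and every $g$ with $g(Z_i)=X_i$ for all $i$ satisfies $\|g\|_\beta\ge c\,n^{\beta/l}$.*

The two bounds differ by a factor of up to $n^{1/k}$. It reflects the freedom to permute the training samples: a generated point only has to move by the spacing of the data in order to hit one of them.

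### 2.3 Empirical Optima – Sufficient Capacity

Our main result is that the first bound has the correct exponent.

**Theorem 2.2.** *Suppose (A1)–(A3) hold and let $\varepsilon>0$. With high probability there is a generator $g$ that is both an empirical and a theoretical optimum, and satisfies*

$$\|g\|_\beta\le\begin{cases}C&\text{if }\beta<l/k,\\ n^{\beta/l-1/k+\varepsilon}&\text{if }\beta\ge l/k.\end{cases}$$

*In particular, $\log M_n/\log n\to(\beta/l-1/k)_+$ in probability.*

For example, take $l=100$, $k=10$ and a smooth $G$ satisfying (A3). A fixed bound on the derivatives up to order nine allows exact reproduction of arbitrarily large training sets. No fixed bound on the derivatives up to order eleven does.

Theorem 2.2 follows from a statement about two uniform samples. For an integer $\Lambda\ge1$, let $\mathbb T_\Lambda^l=(\mathbb R/\Lambda\mathbb Z)^l$. Let $\pi:\mathbb T^l_\Lambda\to\mathbb T^k$ take the first $k$ coordinates modulo one.

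**Theorem 2.3.** *Suppose (A1) holds. Fix $\gamma_0>0$, and let $\Lambda=\Lambda_n$ be positive integers with*

$$n\Lambda^{-l}\le n^{l/(\beta k)-\gamma_0}.\tag{1}$$

*Let $Z_1,\dots,Z_n$ and $U_1,\dots,U_n$ be independent uniform samples on $\mathbb T^l_\Lambda$ and $\mathbb T^k$. With high probability there is a volume-preserving diffeomorphism $\Phi$ of $\mathbb T^l_\Lambda$ with $\|\Phi-\mathrm{id}\|_\beta\le C/\log n$ and*

$$\{\pi\Phi(Z_1),\dots,\pi\Phi(Z_n)\}=\{U_1,\dots,U_n\}.$$

In the proof, isolated latent points are moved one at a time. The others are grouped into clusters, each of which is moved at a scale where smooth functions offer it enough freedom. Lemma A.1 shows that clusters needing a large scale are rare. It does so by using the derivatives of coarse perturbations as well as their values, which is what allows us to go beyond $\beta=l/k$.

### 2.4 Recovering the Data Distribution

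Let $W_1$ be the Wasserstein distance of order one. The worst error among empirical optima of nearly minimal norm is

$$\mathcal R_n=\sup\{W_1(P_g,P):\ g\text{ is an empirical optimum},\ \|g\|_\beta\le2M_n\}.$$

**Theorem 2.4.** *Suppose (A1)–(A3) hold. Let $\varepsilon>0$ and*

$$\alpha=\min\Bigl\{\frac\beta l,\ \frac1k,\ \frac{l}{2\beta k}\Bigr\}.$$

*With high probability,*

$$c\,n^{-\min\{\beta/l,\,1/k\}}\le\mathcal R_n\le n^{-\alpha+\varepsilon}.$$

*The two exponents agree when $\beta\le l/2$.*

Selecting an optimum of small norm therefore supplies the guarantee that Sinn and Rawat found to be missing. The selection rule uses only $\beta$ and the two samples.

For $\beta<l/k$ the error is $n^{-\beta/l+o(1)}$, so surplus latent variables slow convergence. For $l/k\le\beta\le l/2$ it is $n^{-1/k+o(1)}$, which is the order of the distance between $P$ and the training set itself. This window is nonempty for all $l>k\ge2$. We do not claim that the rate is minimax optimal under (A3).

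## 3 CONCLUSIONS

Under (A1)–(A3), we determined the exponent of the Hölder norm needed to reach the optimum of the empirical GAN objective. Optima of nearly minimal norm reproduce the training set and still recover the data distribution. The results concern global optima with $n$ fixed latent samples, and do not address training algorithms.

Several questions remain open: 1) Remove the factor $n^\varepsilon$, and decide whether $M_n$ is bounded at $\beta=l/k$. 2) Find the exponent for $l\le k$ and $\beta>1$, where the spare latent coordinate used in our construction is unavailable. 3) Close the gap in Theorem 2.4 for $\beta>l/2$.

## A.1: Proofs

We take $n$ large throughout, and use the following standard facts.

**(F1) Hölder calculus.** For $0<r\le1$ and $|\alpha|<\beta$,
$$\|D^\alpha\varphi\|_\infty\le C\bigl(r^{-|\alpha|}\|\varphi\|_\infty+r^{\beta-|\alpha|}[\varphi]_\beta\bigr).$$
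Maps $\Theta$ of a torus with $\|\Theta-\mathrm{id}\|_\beta=O(1/\log n)$ are diffeomorphisms and satisfy $\|\varphi\circ\Theta\|_\beta\le C\|\varphi\|_\beta$. Inverses and compositions of boundedly many such maps are of the same kind. The constants do not depend on $\Lambda$.

**(F2) Entropy** (Kolmogorov–Tikhomirov; [17, Theorem 2.7.1]). For $\beta\ge1$, the functions on $[0,1]^l$ with $\|g\|_\beta\le M$ have a $u$-net in the supremum norm whose log-cardinality is at most $C(M/u)^{l/\beta}$.

**(F3) Dudley's bound.** Consider a function class bounded by $B$, with supremum-norm covering numbers $\mathcal N(u)$. For $0<\delta\le B$, the expected largest deviation of sample means from true means is at most $C\bigl(\delta+n^{-1/2}\int_\delta^{2B}\sqrt{1+\log\mathcal N(u)}\,du\bigr)$.

**(F4) Matching** (Leighton–Shor, Shor–Yukich; [18, Theorem 1.1]). Let $k\ge2$. With high probability, the empirical distribution of $n$ uniform points in $[0,1]^k$ can be coupled to the uniform distribution with displacement at most $n^{-1/k}\log n$.

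**Proof of Theorem 2.1:** Since $X$ is not constant, $M_n\ge\max_i|X_i|_\infty\ge c$ with high probability.

By (A3), $G$ is bi-Lipschitz on an open set of volume $v>0$. Hence, for any set $E$ of $m$ points,
$$\mathbb P(\operatorname{dist}(X,E)\le\delta)\le1-v+Cm\delta^k.$$
Take $m=n$ and $\delta=c_1n^{-1/k}$, with $c_1$ so small that the right side is at most $1-v/2$.

Fix a $\delta$-net of $\{\|g\|_\beta\le M\}$. If $M_n<M$, there is a net element $g_0$ such that every $X_i$ is within $\delta$ of $\{g_0(Z_1),\dots,g_0(Z_n)\}$. By (F2), this has probability at most
$$\exp\bigl(C(M/\delta)^{l/\beta}-vn/2\bigr).$$
The bound tends to zero for $M=c\delta n^{\beta/l}$ with $c$ small. For a prescribed assignment, use the same argument with $m=1$ and $\delta=c_1$. $\square$

**Proof of Theorem 2.2:** If $\beta<l/k$, take $\Lambda=1$. Otherwise take $\Lambda=\lceil n^{1/l-1/(\beta k)+\varepsilon/(2\beta)}\rceil$. In both cases (1) holds for some $\gamma_0>0$.

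Write $X_i=G(U_i)$. Apply Theorem 2.3 to the points $\Lambda Z_i$ and $U_i$, and put
$$g(z)=G(\pi\Phi(\Lambda z)).$$
This is an empirical optimum. It is a theoretical optimum because $\Phi$ preserves volume and $\Lambda$ is an integer. By (F1), $\|g\|_\beta\le C\Lambda^\beta$. The last assertion follows with Theorem 2.1. $\square$

**Proof of Theorem 2.4:** We may assume $\varepsilon<\min\{\beta/l,1/k\}$. Put $M=n^{(\beta/l-1/k)_++\varepsilon/2}$. With high probability, $2M_n\le M$ and every latent point is within $h=n^{-1/l}\log n$ of some $Z_i$.

For an empirical optimum with $\|g\|_\beta\le M$, (F1) with $r=M^{-1/\beta}$ then gives
$$\|g\|_\infty\le\|G\|_\infty+ChM^{1/\beta}(\|g\|_\infty+1).$$
Since $hM^{1/\beta}\to0$, we get $\|g\|_\infty\le C$.

By duality, $W_1(P_g,P)$ is the supremum of $\int\varphi\,dP_g-\int\varphi\,dP$ over 1-Lipschitz $\varphi$ with $\varphi(G(0))=0$. Replace $\varphi$ by
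$$x\mapsto\min_u\{\varphi(G(u))+|x-G(u)|\}.$$
The new function is 1-Lipschitz, is at least $\varphi$, and equals $\varphi$ on the support of $P$. So it suffices to use the class $\mathcal F$ of these functions. The supremum distance between two members of $\mathcal F$ equals the distance between their compositions with $G$. By (F2), $\mathcal F$ has entropy at most $Cu^{-k}$.

For an empirical optimum, $\sum_i\varphi(g(Z_i))=\sum_i\varphi(X_i)$. Therefore $\mathcal R_n$ is at most the sum of two uniform deviations: that of $\mathcal F$ on the training sample, and that of
$$\{\varphi\circ g:\ \varphi\in\mathcal F,\ \|g\|_\beta\le M,\ \|g\|_\infty\le C\}$$
on the latent sample. Both classes are uniformly bounded on the respective supports and have entropy at most $C(u^{-k}+(M/u)^{l/\beta})$.

Apply (F3) with $\delta=Mn^{-\beta/l}\ge n^{-1/k}$. The expected deviations are at most
$$C\delta+C\int_\delta^C\Bigl[(\delta/u)^{k/2}+(\delta/u)^{l/(2\beta)}\Bigr]du\le C\delta^{\min\{1,\,l/(2\beta)\}}\log n\le Cn^{-\alpha+\varepsilon/2}\log n.$$
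Markov's inequality gives the upper bound.

For the lower bound, divide $[0,1]^l$ into $\lceil(2n)^{1/l}\rceil^l$ equal cubes. At least half contain no $Z_i$. Placing a smooth bump in each empty cube gives a function $b$ with $b(Z_i)=0$, $\|b\|_\beta\le1/2$ and $\int b\ge cn^{-\beta/l}$.

Take an empirical optimum $g$ with $\|g\|_\beta\le3M_n/2$. Both $g$ and $g+M_nb\,e_1$ are admissible in the definition of $\mathcal R_n$, and their means differ by at least $cM_nn^{-\beta/l}$. Hence $2\mathcal R_n\ge cM_nn^{-\beta/l}$. Now apply Theorem 2.1. $\square$

The remaining sections prove Theorem 2.3.

## A.2: Configurations that are hard to move

Distances on tori are taken in the maximum norm, so balls are cubes. The **$\tau$-components** of a finite set are the components of the graph that joins points at distance at most $\tau$.

Fix $\gamma\in(0,1/2)$ with $\gamma(4+l/(\beta k))\le\gamma_0$, and let $m_0=2^{\lceil1/\gamma\rceil}$. Choose a power of two $\rho$ such that the first relation below holds. The second then follows from (1):
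$$\rho^{-\beta k}\asymp n^{1-\gamma},\qquad \mu:=n\Lambda^{-l}\rho^l\le n^{-3\gamma}.\tag{2}$$
Put $r_j=2^j\rho$, and let $J=O(\log n)$ be the largest integer with $r_J\le1/(20m_0)$.

Let $\mathcal B_r$ be the set of real functions on $\mathbb T^l_\Lambda$ with $\|\varphi\|_\infty\le r^\beta$ and $[\varphi]_\beta\le1$. For $S=\{z_1,\dots,z_m\}$ define
$$\operatorname{cap}_r(S)=\sup_{\varphi_1,\dots,\varphi_m\in\mathcal B_r}\bigl|\det(\varphi_a(z_i))_{a,i}\bigr|.$$
Call $S$ **$r$-flexible** if $\operatorname{cap}_r(S)\ge\rho^{\beta m}$. Single points are $r$-flexible for $r\ge\rho$.

An **$r$-obstruction** is a set of at most $m_0$ points, of diameter at most $m_0r$, that is not $r$-flexible although all its proper nonempty subsets are.

**Lemma A.1.** *Let $\rho\le r\le r_J$, $R=r/\rho$ and $2\le m\le m_0$. For fixed $z_1$, the set of $(z_2,\dots,z_m)$ for which $\{z_1,\dots,z_m\}$ is an $r$-obstruction has Lebesgue measure at most*
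$$C\rho^{l(m-1)}R^{-\max\{l,\ \beta(l-1)\}}.$$

**Proof:** Rescale so that $\rho=1$ and $r=R$. For $\tau\le R$ and any point $z$, the class $\mathcal B_R$ contains a bump with value $c_0\tau^\beta$ at $z$, supported in the open ball of radius $\tau$ around $z$. Here $0<c_0\le1$. Put $C_0=c_0^{-1/\beta}$. The claim is trivial for $R\le C_0$, so assume $R>C_0$.

*Step 1: structure.* Let $S$ be an obstruction. If $z\in S$ had no other point within $C_0$, adding a bump at $z$ would give $\operatorname{cap}_R(S)\ge\operatorname{cap}_R(S\setminus\{z\})\ge1$. So every $C_0$-component of $S$ has at least two points.

Choose one *leader* in each component, and call the leaders $x_1,\dots,x_b$. List the other points, the *followers*, as $y_1,\dots,y_T$, in such a way that each $y_t$ is within $C_0$ of a parent $y_t'$ that is a leader or an earlier follower. Then $T\ge1$.

There are boundedly many labelled patterns of this kind, so we fix one, with $x_1=z_1$. Write $\Delta_t\varphi=\varphi(y_t)-\varphi(y_t')$, and put
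$$\sigma_t=\sup\{|\Delta_t\varphi|:\ \varphi\in\mathcal B_R,\ \Delta_1\varphi=\dots=\Delta_{t-1}\varphi=0\},$$
$$\ell_i=\operatorname{dist}(x_i,\{x_1,\dots,x_{i-1}\})\in(C_0,m_0R].$$
We claim that
$$\operatorname{cap}_R(S)\ge cR^\beta\prod_{i=2}^b\ell_i^\beta\prod_{t=1}^T\sigma_t.\tag{3}$$

Replacing evaluation at each $y_t$ by $\Delta_t$ does not change the determinant. Order the functionals as $\Delta_1,\dots,\Delta_T$, followed by the evaluations at $x_1,\dots,x_b$. For each functional we need a test function annihilated by all earlier ones.

For $\Delta_t$, use the definition of $\sigma_t$. For $x_1$, use the constant $R^\beta$. For $x_i$ with $i\ge2$, let $\tau=\max\{C_0,\ell_i/(2m_0)\}$. The $\tau$-component of $x_i$ is a union of $C_0$-components and contains no earlier leader. A smooth cutoff at scale $\tau$ gives a member of $\mathcal B_R$ that equals $c\tau^\beta$ on this component and zero on the rest of $S$. The resulting matrix is triangular, which proves (3).

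Since $\operatorname{cap}_R(S)<1$, for every $\theta>0$ the measure to be bounded is at most
$$CR^{-\beta\theta}\int\prod_{i=2}^b\ell_i^{-\beta\theta}\prod_{t=1}^T\sigma_t^{-\theta}.\tag{4}$$
We integrate over $y_T,\dots,y_1$ and then over $x_b,\dots,x_2$. For $\beta\theta\ne l$, each leader contributes at most $CR^{(l-\beta\theta)_+}$.

*Step 2: one follower.* Fix the set $Y$ consisting of all leaders and $y_1,\dots,y_{t-1}$. Regard $\sigma_t$ as a function of $y=y_t$. A bump gives
$$\sigma_t(y)\ge c\operatorname{dist}(y,Y)^\beta\qquad\text{when }\operatorname{dist}(y,Y)\le C_0.\tag{5}$$
Say that $t$ has *type $(d,a)$* if
$$\int_B\sigma_t^{-a'}\le C\tau^l\,(R^{\beta-d}\tau^d)^{-a'}\tag{6}$$
for every $0\le a'<a$ and every ball $B$ of radius $\tau\le C_0$ centred in $Y$. The constant may depend on $a'$, but not on $Y$. There are two ways to obtain (6).

(i) If $t\le l$, then $t$ has type $(1,l+1-t)$. Take the functions $cR^{\beta-1}\langle e,\cdot-y_t'\rangle$, where $e$ is a unit vector orthogonal to $y_i-y_i'$ for all $i<t$. Cut them off between distances $2m_0R$ and $3m_0R$ from $z_1$. They show that $\sigma_t(y)$ is at least $cR^{\beta-1}$ times the distance from $y$ to an affine subspace of codimension at least $l+1-t$. This gives (6).

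(ii) Suppose there is a space of polynomials, of dimension at least $t+1$, whose members have total degree at most $d$ and degree at most $q$ in each variable. Then $t$ has type $(d,1/q)$.

Indeed, some nonzero $Q$ in the space satisfies the $t$ conditions $Q(y_t')=0$ and $\Delta_iQ=0$ for $i<t$. Normalize it to have supremum $R^\beta$ on the ball of radius $3m_0R$ around $z_1$. Cutting off as in (i) gives $\sigma_t\ge c|Q|$ on $B$. Since $Q$ has degree at most $d$, we also have $\sup_B|Q|\ge cR^{\beta-d}\tau^d$. It remains to use
$$\frac1{\operatorname{vol}B}\int_B|Q|^{-a'}\le C\bigl(\sup\nolimits_B|Q|\bigr)^{-a'},\qquad a'<1/q.$$
To prove this, rescale $B$ to the unit cube, where the supremum is comparable to the largest coefficient. In one variable, factor $Q$ and apply Hölder's inequality. In several variables, integrate one variable at a time, each time keeping the coefficient polynomial that contains the largest coefficient.

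Now split the domain of $y_t$ into shells on which $\tau/2<\operatorname{dist}(y,Y)\le\tau$, with $\tau=C_02^{-i}$. Suppose $0\le a'<a$ and $a'\le\theta$. By (5) and (6), a shell contributes at most
$$C\tau^{\,l-\beta\theta+a'(\beta-d)}R^{-a'(\beta-d)}$$
to $\int\sigma_t^{-\theta}$. Summing over shells gives
$$\int\sigma_t^{-\theta}\,dy_t\le CR^{-a'(\beta-d)}\qquad\text{if }\ \beta\theta<l+a'(\beta-d).\tag{7}$$
With $a'=0$, this holds for every follower.

*Step 3: choice of exponents.* Let $p=\lceil\beta/l\rceil$. Since $l\ge3$ and $\beta>1$, we have $p<\beta$. Also $p<\beta/l+1$. Hence
$$A_0:=l+l(\beta-p)>\max\{l,\ \beta(l-1)\}.$$
It suffices to bound (4) by $CR^{-A_0+O(\epsilon)}$ for small $\epsilon>0$. Let $\mathcal P_q$ be the span of $1$ and the pure powers $u_i^s$, for $1\le i\le l$ and $1\le s\le q$. It has dimension $lq+1$.

Suppose first that $T\ge lp$. By (ii) with $\mathcal P_p$, the first $lp$ followers have type $(p,1/p)$. Take $\theta=(l-\epsilon)/\beta$. Use $a'=(1-\epsilon)/p\le\theta$ for these followers and $a'=0$ for the rest. Then (4) is at most $CR^{-l-l(\beta-p)+O(\epsilon)}$.

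Suppose next that $T<lp$. We find a common type $(d,a)$ for all followers with
$$d\le p,\qquad ad\le l,\qquad(T+1)a\ge l.$$

- If $T\le l$, take $(1,l+1-T)$, using (i).
- If $l<T<lp$, let $q=\lfloor T/l\rfloor$ and take $(q+1,1/q)$. To apply (ii), enlarge $\mathcal P_q$ by the $l$ monomials $u_i^qu_{i+1}$, with indices modulo $l$. They are distinct because $l\ge3$, so the dimension is $l(q+1)+1\ge T+1$.

Put $a'=a-\epsilon$ and define $\theta$ by $\beta\theta=l+a'(\beta-d)-\epsilon$. Then $a'\le\theta$ because $ad\le l$, and $\beta\theta>l$ for small $\epsilon$. By (7), expression (4) is at most
$$CR^{-l-(T+1)a'(\beta-d)+\epsilon}\le CR^{-A_0+O(\epsilon)}.\qquad\square$$

Since $k\le l-1$, summing over $m$ gives the form of the lemma that we use:
$$\mathbb E\bigl[\#\{r_j\text{-obstructions in the sample that contain }Z_i\}\mid Z_i\bigr]\le C\mu\,2^{-j\max\{l,\beta k\}}.\tag{8}$$

## A.3: Clusters

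We process the latent sample at levels $j=0,\dots,J$. The **level-$j$ clusters** are the $r_j$-components of the points not yet released. A level-$j$ cluster $K$ is **released** if all its nonempty subsets are $r_j$-flexible, and we then write $j(K)=j$.

Clusters with one point occur only at level zero, where they are released. We call their points **isolated**, and call all other clusters **proper**. The *children* of a cluster are the clusters of the previous level that it contains, or its points if the level is zero.

Three properties follow from the definition, by induction on the level:

- Distinct released clusters $K,K'$ are more than $r_{\min\{j(K),j(K')\}}$ apart.
- A level-$j$ cluster remains one if all points outside it are deleted.
- Every level-$j$ cluster of a subsample is contained in a level-$j$ cluster of the full sample.

**Lemma A.2.** *With probability at least $1-1/n$, every cluster has at most $m_0$ points. With high probability, all points are released before level $J$.*

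**Proof:** Consider the lowest level $j$ at which some cluster has more than $m_0$ points. By adding its children one at a time, we obtain an $r_j$-connected union of children with between $m_0+1$ and $2m_0$ points.

Starting from this union, pass repeatedly to a largest child until a single point $Z_i$ remains. At a node with $b$ children, the size falls by a factor of at most $b\le2^{b-1}$, and $b-1$ children are left aside. So at least $\log_2m_0=\lceil1/\gamma\rceil$ disjoint children are left aside in total.

Each of them is either a point within $2m_0\rho$ of $Z_i$, or an unreleased cluster of some level $j'$. In the second case it contains an $r_{j'}$-obstruction within $4m_0r_{j'}$ of $Z_i$. Given $Z_i$, the expected number of such points and obstructions among the other sample points, over all levels, is at most $C\mu\log n$ by (8). Disjoint sets of indices are independent, so the probability in question is at most
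$$n(C\mu\log n)^{\lceil1/\gamma\rceil}\le1/n.$$

If all clusters have at most $m_0$ points, a level-$J$ cluster contains an $r_{J-1}$-obstruction. By (8) and (2), the expected number of these is at most $Cn\mu\rho^{\beta k}\le Cn^{-2\gamma}$. $\square$

**Lemma A.3.** *There is a constant $C_1$ with the following property. Let $f:\mathbb T^l_\Lambda\to\mathbb T^k$ be a fixed map that carries the uniform distribution to the uniform distribution. With high probability, uniformly in $f$, the following holds for every $0\le j\le J$ and every cube $Q$ of side $r_j^\beta$: at most $C_1$ points of proper level-$j$ clusters lie in $f^{-1}(Q)$.*

**Proof:** Fix $j$ and $Q$. On the event that all clusters have at most $m_0$ points, the expected number of points in proper level-$j$ clusters is at most $Cn\mu2^{-j\beta k}$. For $j=0$, this follows by counting pairs within distance $\rho$. For $j\ge1$, it follows from (8), since each such cluster contains an $r_{j-1}$-obstruction.

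The event that $Z_i$ is such a point and all clusters have at most $m_0$ points is invariant under translating the whole sample. Given this event, $Z_i$ is therefore still uniform. Hence the probability that a proper level-$j$ cluster meets $f^{-1}(Q)$ is at most
$$1/n+Cn\mu2^{-j\beta k}r_j^{\beta k}\le n^{-\gamma}.$$
By the third property of clusters, the same bound holds for any fixed subsample.

Let $t=\lceil2/\gamma\rceil$, and colour the indices independently and uniformly with $t$ colours. Suppose $t$ proper level-$j$ clusters of size at most $m_0$ meet $f^{-1}(Q)$. With probability at least $t^{-tm_0}$, the $s$-th cluster is entirely of colour $s$ for every $s$. Each colour class, processed alone, then has a proper level-$j$ cluster meeting $f^{-1}(Q)$.

Given the colouring, the classes are independent. So $t$ such clusters exist with probability at most $t^{tm_0}n^{-\gamma t}\le Cn^{-2}$. At each level, take a cover of $\mathbb T^k$ by $O(n)$ cubes of side $r_j^\beta$, such that every cube of that side meets boundedly many of them. A union bound completes the proof. $\square$

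## A.4: A random volume-preserving map

Extend the levels downward to $-J_0\le j\le J$, where $r_{-J_0}=\rho^{m_0+1}$. There are $O(\log n)$ levels.

Fix compactly supported tensor-product Daubechies wavelets [19] with at least $\lceil\beta\rceil+2$ continuous derivatives and vanishing moments. At level $j$, take all wavelets and all scaling functions $w$ of scale $h_j=r_j/b_0$, normalized in the supremum norm. Here $b_0$ is a large fixed power of two. Their supports are contained in cubes of side $Lh_j$, for a fixed $L$.

For each such $w$ and each $t=1,\dots,m_0+1$, define in local coordinates the **atom**
$$\psi(y)=r_j^\beta\int_{-\infty}^{y_l}\bigl[w(y_1,\dots,y_{l-1},v)-w(y_1,\dots,y_{l-1},v-2tLh_j)\bigr]\,dv.$$
For $b_0$ large, its support has diameter at most $r_j/4$. It satisfies $\|D^\alpha\psi\|_\infty\le Cr_j^{\beta+1-|\alpha|}$ for $|\alpha|\le\lceil\beta\rceil+2$. Each point lies in boundedly many supports per level.

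Let $\eta=(\log n)^{-2}$, and let the coefficients $\xi_{q,a}$ be iid uniform on $[-1,1]$. For $q=1,\dots,k$ put
$$\Psi_q=\eta\sum_a\xi_{q,a}\psi_a,\qquad A_q(y)=y+\partial_l\Psi_q(y)\,e_q,\qquad B_q(y)=y+\partial_q\Psi_q(y)\,e_l.$$
Then $\|\Psi_q\|_{\beta+1}\le C/\log n$. The maps $A_q$ and $B_q$ have the same Jacobian determinant $1+\partial_q\partial_l\Psi_q$, so $F_q=B_q\circ A_q^{-1}$ preserves volume. This is the classical generating-function construction of an area-preserving map. Define
$$F=F_k\circ\dots\circ F_1,\qquad f=\pi\circ F.$$
By (F1), $\|F-\mathrm{id}\|_\beta\le C/\log n$. Since $l>k$, coordinate $q\le k$ is changed only in step $q$.

In computing $F(z)$, the gradient of $\Psi_q$ is evaluated at the single point
$$\Theta_q(z)=A_q^{-1}\circ F_{q-1}\circ\dots\circ F_1(z).$$
Let $f^j$ and $\Theta_q^j$ be the maps obtained by setting all coefficients of levels at most $j$ to zero. Those levels contribute at most $C\eta r_j^\beta$ to $\nabla\Psi_q$, and all the diffeomorphisms above are 2-Lipschitz. Hence
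$$|f(z)-f^j(z)|+|\Theta_q(z)-\Theta_q^j(z)|\le C\eta r_j^\beta\tag{9}$$
for all values of the coefficients in $[-1,1]$.

**Lemma A.4.** *Let $0\le j\le J$, and let $\{z_1,\dots,z_m\}$ be a fixed $r_j$-flexible set with $m\le m_0$. Given all coefficients of levels above $j$, the vector $(f(z_1),\dots,f(z_m))$ has a density bounded by $\kappa^m$, where*
$$\kappa=\rho^{-\beta k}(\log n)^{5k}.$$

**Proof:** Fix $q$, and condition also on all coefficients of the earlier steps. The points $y_i=F_{q-1}\circ\dots\circ F_1(z_i)$ are then fixed. Let $x_i$ be coordinate $q$ of $F(z_i)$. It ranges over a short interval, which we regard as a subset of $\mathbb R$. It suffices to bound the density of $x=(x_1,\dots,x_m)$ by $(\rho^{-\beta}\log^5n)^m$ and to multiply over $q$.

Let $\tilde y_i=\tilde y_i(x_i)$ be $y_i$ with coordinate $q$ replaced by $x_i$. The vector $x$ is determined by
$$x_i+\partial_l\Psi_q(\tilde y_i)=y_{i,q},\qquad i=1,\dots,m.\tag{10}$$
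For fixed $x$, these equations are affine in the remaining coefficients. Their matrix is $\mathsf M(x)=(\eta\,\partial_l\psi_a(\tilde y_i))_{i,a}$, where $a$ runs over atoms of level at most $j$. It has $O(\log n)$ nonzero columns.

*A large minor.* Suppose $x$ is attained for some choice of coefficients, so that $\tilde y_i=\Theta_q(z_i)$ for that choice. For $\varphi\in\mathcal B_{r_j}$, (F1) shows that $\varphi\circ\Theta_q^{-1}$ has supremum at most $r_j^\beta$ and Hölder norm at most $C$.

Expand this function in scaling functions of level $j$ and wavelets of levels $j'\le j$. The coefficients of level $j'$ are $O(r_{j'}^\beta)$. Truncating at level $-J_0$ leaves an error $O(\rho^{\beta(m_0+1)})$.

For each $w$ in the expansion, the $m_0+1$ shifted copies have disjoint supports, so one of them vanishes at every $\tilde y_i$. At these points, the corresponding atom satisfies $\partial_l\psi=r_{j'}^\beta w$. Thus there are numbers $|v_a|\le C$ with
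$$\sum_av_a\,\partial_l\psi_a(\tilde y_i)=\varphi(z_i)+O(\rho^{\beta(m_0+1)}),\qquad i=1,\dots,m.$$

Apply this to $m$ functions that nearly attain $\operatorname{cap}_{r_j}$. We obtain a matrix $\mathsf V$ with bounded entries and $|\det(\mathsf M(x)\mathsf V)|\ge\eta^m\rho^{\beta m}/2$. By the Cauchy–Binet formula, some set $I$ of $m$ columns satisfies
$$|\det\mathsf M_I(x)|\ge\zeta:=c\,(\rho^\beta/\log^3n)^m.$$

*The density.* Let $\Omega_I=\{x:|\det\mathsf M_I(x)|\ge\zeta\}$, and condition on the coefficients outside $I$. On $\Omega_I$, equation (10) expresses $\xi_I$ as a differentiable function of $x$. Wherever this function takes values in $[-1,1]^m$, its Jacobian has absolute value
$$\frac{\prod_i|1+\partial_q\partial_l\Psi_q(\tilde y_i)|}{|\det\mathsf M_I(x)|}\le\frac{2^m}{\zeta}.$$
Since $\xi_I$ has density $2^{-m}$, every Borel set $E$ satisfies $\mathbb P(x\in E\cap\Omega_I)\le\operatorname{vol}(E\cap\Omega_I)/\zeta$.

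Every attained $x$ lies in some $\Omega_I$, and no $x$ lies in more than $(C\log n)^m$ of them. Summing over $I$ bounds the density by $(C\log n)^m/\zeta\le(\rho^{-\beta}\log^5n)^m$. $\square$

## A.5: Matching the two samples

**Lemma A.5.** *Let $Y=(Y_1,\dots,Y_m)$ take values in a product of cubes $D_1\times\dots\times D_m$. Suppose every subvector $Y_S$ has a density $p_S\le\kappa^{|S|}$. For each integer $H\ge1$, the vector $Y$ can be coupled with mutually independent Poisson processes $\Pi_i$ of intensity $Hm\kappa$ on $D_i$ so that*
$$\mathbb P(Y_i\in\Pi_i\text{ for all }i)\ge1-(11/12)^H.$$

**Proof:** First take independent processes of intensity $\nu=m\kappa$. Let $p$ be the density of $Y$, and put
$$\mathcal L(\Pi)=\nu^{-m}\sum_{y\in\Pi_1\times\dots\times\Pi_m}p(y).$$
Let $\Pi^y$ be obtained by adding $y_i$ to $\Pi_i$ for each $i$. For almost every $y$,
$$\mathbb E\,\mathcal L(\Pi^y)=\sum_{S\subset\{1,\dots,m\}}\nu^{-|S|}p_S(y_S)\le(1+1/m)^m<3.$$
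So $u(y):=\mathbb P(\mathcal L(\Pi^y)\le6)\ge1/2$.

If $\mathcal L(\Pi)\le6$, select at most one tuple from $\Pi_1\times\dots\times\Pi_m$, giving $y$ the probability $\nu^{-m}p(y)/(12u(y))$. These probabilities sum to at most one. If $\mathcal L(\Pi)>6$, select nothing.

By the Mecke formula, the selected tuple has sub-probability density $p/12$. Thus a selection occurs with probability $1/12$, and it then has exactly the law of $Y$.

Repeat the experiment $H$ times independently and superpose the processes. Let $Y$ be the first selected tuple, or an independent draw from $p$ if there is none. $\square$

**Proof of Theorem 2.3:** Write $\mathbf Z$ and $\mathbf U$ for the two samples. We construct a coupling of $\mathbf Z$, $\mathbf U$ and $\xi$ in which each of $\mathbf U$ and $\xi$ has its prescribed law and is independent of $\mathbf Z$. They will depend on each other. This is allowed because the theorem concerns only the law of $(\mathbf Z,\mathbf U)$.

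Condition on $\mathbf Z$. If either conclusion of Lemma A.2 fails, draw $\xi$ and $\mathbf U$ independently. Otherwise proceed as follows, with $K$ ranging over the proper released clusters.

*Step 1: separate randomness for each cluster.* For $-J_0\le j\le j(K)$, let $\mathcal A_j(K)$ be the set of pairs $(q,a)$ such that $a$ is a level-$j$ atom whose support comes within $r_j/8$ of $\Theta_q^j(K)$. This set is determined by the coefficients above level $j$.

For fixed $j$, these sets are disjoint. Indeed, the clusters are more than $r_j$ apart, $\Theta^j_q$ distorts distances by a factor $1+o(1)$, and the supports have diameter at most $r_j/4$.

Generate $\xi$ from the top level downward. Fill the coefficients in $\mathcal A_j(K)$, in a fixed order, from an iid uniform list $\omega_{K,j}$. Fill all other coefficients from a separate iid array $\omega_0$. Each level uses fresh variables in positions determined by the higher levels, so $\xi$ is iid uniform. Write $\omega_K=(\omega_{K,j})_j$.

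For $z\in K$, the value $f(z)$ depends only on $\omega_K$ and the coefficients above level $j(K)$. To see this, consider $j\le j(K)$. By (9), a level-$j$ atom outside $\mathcal A_j(K)$ vanishes near the point at which it is evaluated. This remains true when the coefficients at and below any level $j'<j$ are set to zero. Since the implicit equations have unique solutions, all such atoms can be deleted without changing these evaluation points. Descending induction on $j$ now shows that $\Theta_q^j(z)$, $\mathcal A_j(K)$ and finally $f(z)$ are functions of the stated variables.

The coefficients above level $j(K)$ are in turn determined by $\omega_0$ and the lists $\omega_{K'}$ with $j(K')>j(K)$.

*Step 2: placing the clusters.* Draw $\omega_0$, and process the clusters in decreasing order of $j(K)$. When $K$ is reached, with $j=j(K)$, the map $f^j$ is known. For $Z_i\in K$, let $D_i$ be the cube of side $r_j^\beta/2$ centred at $f^j(Z_i)$.

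For an independent draw of $\omega_K$, the vector $Y=(f(Z_i))_{Z_i\in K}$ lies in $\prod_iD_i$ by (9). By Step 1, its law given the past equals its law given the coefficients above level $j$. All subsets of $K$ are $r_j$-flexible, so Lemma A.4 verifies the hypothesis of Lemma A.5.

Apply Lemma A.5 with $H=\lceil\log^2n\rceil$ to draw $Y$ and processes $\Pi_i$ on the cubes $D_i$. Then draw $\omega_K$ from its conditional law given $Y$ and the past. Given the past, $\omega_K$ is still an iid uniform list.

Let $\lambda(x)$ be the total Poisson intensity used so far at $x\in\mathbb T^k$. If the next cluster would make $\lambda$ exceed $n/2$ anywhere, stop and draw the remaining lists independently. In either case, finish by adding a Poisson process of intensity $n/2-\lambda$.

The superposition $\Pi$ of all these processes is Poisson with constant intensity $n/2$. To check this, let $\Pi^{(s)}$ be the process added in step $s$ and $\lambda_s$ its intensity, which is determined by the past. For bounded $\varphi\ge0$, the variable
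$$\exp\Bigl(-\sum_{x\in\Pi^{(s)}}\varphi(x)+\int(1-e^{-\varphi})\lambda_s\Bigr)$$
has conditional mean one. The product over the finitely many steps therefore has mean one. Since $\sum_s\lambda_s=n/2$, this identifies the Laplace functional of $\Pi$.

If $|\Pi|\le n$, add independent uniform points until there are $n$. Otherwise keep $n$ points chosen at random. Label the points in random order and call the result $\mathbf U$. Given $\mathbf Z$, it is an iid uniform sample. This completes the coupling.

Since $f$ is independent of $\mathbf Z$, Lemma A.3 applies conditionally on $f$. If $x\in D_i$, then $f(Z_i)$ lies in the cube of side $r_j^\beta$ centred at $x$. So, with high probability, the total intensity requested at every point is at most
$$C_1(J+1)Hm_0\kappa=n^{1-\gamma+o(1)},$$
and the procedure never stops early. Also $|\Pi|\le n$ with high probability. The probability that any application of Lemma A.5 fails is at most $n(11/12)^H\to0$.

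Hence, with high probability, $f$ maps every non-isolated $Z_i$ to a point of $\mathbf U$.

*Step 3: matching the isolated points.* The points $f(Z_i)$ are iid uniform, because $F$ preserves volume and is independent of $\mathbf Z$. In particular they are almost surely distinct.

Let $\delta=n^{-1/k}\log n$. Apply (F4) to this sample and to $\mathbf U$. By Birkhoff's theorem, with high probability there is a bijection between them with displacement at most $2\delta$.

Partition $\mathbb T^k$ into equal cubes of side $h\in[8\delta,16\delta]$. Let $n_{QQ'}$ count the matched pairs going from cube $Q$ to cube $Q'$. It vanishes unless the cubes are equal or touch. By (F4), at least $n\delta^k$ of the points $f(Z_i)$ lie within $3\delta/2$ of the centre of $Q$. Their partners also lie in $Q$, so $n_{QQ}\ge n\delta^k\ge\log^2n$.

Since $h\le\rho^\beta$, Lemma A.3 at level zero shows that $Q$ contains at most $C_1$ images of non-isolated points. These images belong to both samples. Subtract their number from $n_{QQ}$, for each $Q$. The result is a nonnegative integer matrix whose row and column sums count the remaining points of the two samples. It yields a bijection from the images of the isolated points to the unused points of $\mathbf U$, with displacements $t_i$ satisfying $|t_i|\le2h$.

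*Step 4: the final correction.* For an isolated $Z_i$, define the small vector $v$ by
$$Z_i+v=F^{-1}\bigl(F(Z_i)+(t_i,0)\bigr).$$
Then $|v|\le4h$. Let $\chi$ be a smooth cutoff at scale $\rho$ that equals one within $\rho/4$ of $Z_i$ and vanishes beyond distance $\rho/3$. In coordinates $y$ centred at $Z_i$, define the vector field
$$\mathcal V_a(y)=\frac1{l-1}\sum_{b=1}^l\partial_b\bigl[\chi(y)(v_ay_b-v_by_a)\bigr],\qquad a=1,\dots,l.$$
It is divergence-free by antisymmetry, and it equals $v$ within $\rho/4$ of $Z_i$. Since $h=o(\rho)$, its time-one flow sends $Z_i$ to $Z_i+v$. Rescaling by $\rho$ shows that this flow differs from the identity, in the norm $\|\cdot\|_\beta$, by at most
$$Ch\rho^{-\beta}\le Cn^{-\gamma/k}\log n.$$

The supports of these flows are at least $\rho/3$ apart and contain no other sample points. Together the flows define a volume-preserving diffeomorphism $E$ that fixes every non-isolated point and satisfies the same bound. The map $\Phi=F\circ E$ has all the required properties. $\square$
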